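\documentclass{llncs}

\usepackage{amsfonts}
\usepackage{amsmath}

\def\Pr{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\title{The Chernoff Exponent Determines the Tails of a Bounded Sum
  to Within One Summand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Let $S$ be a sum of independent random variables with values in
  $[0,1]$, and let $e^{-I(s)}$ be its Chernoff bound at a point
  $s \geq \E[S]$. We prove that
  \[
    \Pr[S > s + \log 2] \;\leq\; \Phi\big(-\sqrt{2I(s)}\big)
    \;\leq\; \Pr[S > s - 1],
  \]
  where $\Phi$ is the standard normal distribution function, and that
  both constants are optimal. This extends the Zubkov--Serov and
  Tusn\'ady inequalities from the binomial distribution to all bounded
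  independent sums. It also gives a Bernstein inequality with an exact
  normal tail, together with a matching lower bound on the probability
  of exceeding the expectation by any given amount.
\end{abstract}

\section{Motivation}

How likely is a sum of independent bounded random variables to exceed
its expectation, or to exceed it by a prescribed amount? The central
limit theorem answers this question when the variance is large and the
threshold is within a few standard deviations of the mean. Skewness,
discreteness and distant thresholds all spoil that answer. We show that
one formula, computed from the moment generating function, is correct
in every case, up to a shift of the threshold by at most one summand.

Learning theory needs tail bounds in both directions. Upper bounds give
generalization guarantees. Lower bounds show how many samples are
necessary, and they also enter the proofs of guarantees through
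symmetrization. For the latter purpose, Greenberg and Mohri \cite{GM}
proved that a binomial variable $B(m,p)$ with $p > 1/m$ is at least its
mean with probability greater than $1/4$. This justified a step in the
proof of Vapnik's relative deviation bounds \cite{Vapnik,CGM}. Their
inequality was refined in \cite{PR,Doerr,Pinelis}. Recent work treats
weighted Bernoulli sums at their mean \cite{MS,Liu}, and settles the
conjectures of Feige and Samuels on the worst case over nonnegative
summands with given means \cite{Fu,NW,Ling}. These results do not
describe the whole tail of a given sum. Chernoff's bound
\cite{Chernoff,Hoeffding63} does adapt to the sum and to the threshold,
but it is one-sided, and its loss is an unbounded factor even in the
normal limit.

For the binomial distribution, a much more complete answer is known.
Let $r(k)$ be the square root of twice the Chernoff exponent at $k$,
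taken with the sign of $k - mp$. Zubkov and Serov \cite{ZS}, completing
work of Alfers and Dinges \cite{AD}, proved that $S \sim B(m,p)$
satisfies
\begin{equation}
\label{eq:zs}
  \Phi(r(k)) \leq \Pr[S \leq k] \leq \Phi(r(k+1)),
  \qquad k = 0, \ldots, m-1 .
\end{equation}
Their proof rests on the beta integral for binomial tails. Analogues
hold for some other classical families with explicit distributions
\cite{Harremoes}.

For general bounded summands, the available estimates are of a
different kind. Expansions of Cram\'er type \cite{Feller,FGL} are
two-sided, but they carry error terms and are informative only for
large variance and a limited range of thresholds. They lead to quantile
couplings with unspecified constants \cite{MZ}. The upper bounds of
Talagrand \cite{Talagrand} and Bentkus \cite{Bentkus} restore the
factor missing from Hoeffding's inequality, up to a constant or an
error term. Those of Austern and Mackey \cite{AM} approach the normal
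tail as the sample grows.

We prove that \eqref{eq:zs} holds, with the same unit shift and no
error term, for every sum of independent variables with values in
$[0,1]$, and we find the optimal shift in each direction. We know of no
earlier inequality of this form for general summands. In place of an
explicit formula for the tail, the proof uses a maximum principle. Some
ingredients are classical: the signed root $r$ comes from saddlepoint
approximation \cite{LR}, and optimality conditions at an extremal
distribution were used for Bernoulli sums by Hoeffding
\cite{Hoeffding56}. The key step is that the first-order conditions
control the second derivative of the tail probability under exponential
tilting, so that a worst counterexample could always be made worse.

Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof}
proves it and then derives its consequences.

\section{Main result}
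\label{sec:main}

We write $\Phi$ and $\varphi$ for the standard normal distribution
function and density, with $\Phi(-\infty) = 0$ and $\Phi(+\infty) = 1$.
Logarithms are natural.

\begin{definition}
  Let $S$ be a bounded random variable with mean $\mu$. Its
  \emph{cumulant generating function}, \emph{Chernoff exponent} and
  \emph{signed root} are
  \begin{gather*}
    \psi(\theta) = \log \E[e^{\theta S}], \qquad
    I(s) = \sup_{\theta \in \mathbb{R}} \big(\theta s - \psi(\theta)\big)
      \in [0,\infty], \\
    r(s) = \sgn(s - \mu) \sqrt{2 I(s)} .
  \end{gather*}
\end{definition}

For $s \geq \mu$ the supremum can be restricted to $\theta \geq 0$, and
Chernoff's bound reads $\Pr[S \geq s] \leq e^{-I(s)}$.

\begin{theorem}
\label{th:main}
  Let $X_1, \ldots, X_m$ be independent random variables, each with
  values in an interval of length one, and let $S = X_1 + \cdots + X_m$.
  For every $s \geq \E[S]$,
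  \begin{equation}
  \label{eq:main}
    \Pr[S > s + \log 2] \;\leq\; \Phi\big(-\sqrt{2I(s)}\big)
    \;\leq\; \Pr[S > s - 1].
  \end{equation}
  Neither of the constants $\log 2$ and $1$ can be replaced by a smaller
  one.
\end{theorem}

There is no condition on the number of summands, on their variances, or
on the size of $s$. Lower tails are covered by passing to $-S$. For
intervals of length $b$, the shifts become $b \log 2$ and $b$. The
constant $\log 2$ is familiar as the largest distance between the mean
and the median of Poisson and binomial variables \cite{Hamza}.

The theorem gives a recipe for quantiles. To find the point that $S$
exceeds with probability $\Phi(-z)$, find the point where Chernoff's
bound equals $e^{-z^2/2}$. The answer is off by at most one
(Corollary~\ref{cor:quantile}). Thus every upper bound on $\psi$ yields
an upper bound with a normal tail, and every lower bound on $\psi$
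yields a lower bound on the tail. For example, if $S$ has mean $\mu$ and
variance $\sigma^2$, then for all $z \geq 0$,
\begin{equation}
\label{eq:bernstein}
  \Pr\Big[S > \mu + \sigma z + \frac{z^2}{6} + \log 2\Big]
  \leq \Phi(-z) \leq
  \Pr\Big[S > \mu + \sigma z - \frac{z^2}{4} - 1\Big]
\end{equation}
(Corollary~\ref{cor:tusnady}). At tail probability $0.025$ the leading
term on both sides is $1.96\,\sigma$, whereas Bernstein's inequality
gives $2.72\,\sigma$ and no lower bound. Corollary~\ref{cor:cdf} is the
extension of \eqref{eq:zs}, and Corollary~\ref{cor:learning} returns to
the questions that motivated \cite{GM}.

\section{Proof}
\label{sec:proof}

By translation, we assume that every $X_i$ takes values in $[0,1]$. We
work with lower tails. Fix a real number $s$ and a shift
$a \in (\log 2, 1]$, and put $t = s - a$. For a product law $\Pr$ on
$[0,1]^m$, define
\[
  D(\Pr) = \Pr[S \leq t] - \Phi(r(s)),
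\]
where $r$ is computed under $\Pr$. We will show that $D \leq 0$ if
$a = 1$, and also if $\mu > s$. After two preparatory lemmas,
Lemma~\ref{lem:center} treats laws with $\mu = s$,
Lemma~\ref{lem:nomax} rules out a maximum of $D$ with $\mu \neq s$, and
Lemma~\ref{lem:limit} deals with limits.

Let $\mu_i$ and $\psi_i$ be the mean and the cumulant generating
function of $X_i$. Put $S_i = S - X_i$ and
$\Lambda(\tau) = \psi(\tau) - \mu\tau$. The \emph{tilted law}
$\Pr_\tau$ is the product law in which the law of $X_i$ is reweighted by
\[
  \rho_{i,\tau}(x) = e^{\tau x - \psi_i(\tau)} .
\]
Under $\Pr_\tau$, the sum has mean $\psi'(\tau)$ and variance
$\psi''(\tau)$. If $\sigma > 0$, then $\psi'$ is an increasing bijection
from $\mathbb{R}$ onto $(\essinf S, \esssup S)$, and
$I(s) = \theta s - \psi(\theta)$ whenever $\psi'(\theta) = s$.

For $\tau \neq 0$, let $\chi(\tau) = 1/(1 - e^{-\tau})$. The function
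$x/(1 - e^{-x})$ is the reciprocal of $\int_0^1 e^{-xy}\,dy$, so it is
increasing on $\mathbb{R}$. Hence, for either sign of $\tau$,
\begin{equation}
\label{eq:gap}
  \frac{d}{1 - e^{-\tau d}} \leq \chi(\tau)
  \qquad \text{for } 0 < d \leq 1 .
\end{equation}

The first lemma compares $\psi$ with the cumulant generating function of
a Poisson variable.

\begin{lemma}
\label{lem:cumulant}
  Suppose that $\sigma > 0$, and let
  $\Lambda_0(\tau) = \sigma^2 (e^\tau - 1 - \tau)$.
  \begin{enumerate}
  \item[(a)] $\Lambda \leq \Lambda_0$ on $[0,\infty)$, and
    $\Lambda \geq \Lambda_0$ on $(-\infty,0]$.
  \item[(b)] If $\psi'(\theta) = s$ with $\theta \neq 0$, then
    \[
      \chi(\theta) - \frac{s - \mu}{2 I(s)} <
      \begin{cases}
        1 & \text{if } \theta > 0, \\
        2/3 & \text{if } \theta < 0 .
      \end{cases}
    \]
  \end{enumerate}
\end{lemma}

\begin{proof}
  Under $\Pr_\tau$, each $X_i$ is within distance one of its mean, so
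  its third central moment is at most its variance. Thus
  $\psi''' \leq \psi''$, and $e^{-\tau} \psi''(\tau)$ is nonincreasing.
  Comparing with the value $\sigma^2$ at $\tau = 0$ and integrating
  twice gives (a).

  For (b), we have $s - \mu = \int_0^\theta \psi''(\tau)\,d\tau$ and
  $I(s) = \int_0^\theta \tau \psi''(\tau)\,d\tau$. So $I(s)/(s - \mu)$
  is the mean of the probability density proportional to $\psi''$ on the
  interval between $0$ and $\theta$. The ratio of this density to the
  one proportional to $e^\tau$ is nonincreasing. Its mean is therefore
  at most the mean of the latter, which is $\theta\chi(\theta) - 1$.
  Both means have the sign of $\theta$, so we may take reciprocals:
  \begin{equation}
  \label{eq:poisson}
    \chi(\theta) - \frac{s - \mu}{2 I(s)}
    \leq \chi(\theta) - \frac{1}{2(\theta\chi(\theta) - 1)} .
  \end{equation}

  Let $\theta > 0$. Since $\chi(\theta) - 1 = 1/(e^\theta - 1)$, the
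  right-hand side of \eqref{eq:poisson} is less than $1$ if and only if
  $2\theta\chi(\theta) < e^\theta + 1$. This is the inequality
  $\theta < \sinh\theta$.

  Let $\theta = -x < 0$, and put $y = e^x - 1$. The right-hand side of
  \eqref{eq:poisson} equals $\frac{y}{2(y - x)} - \frac{1}{y}$. It is
  less than $2/3$ if and only if $y^2 - 4xy + 6y - 6x > 0$. The last
  expression equals
  \[
    e^{2x} + 4e^x - 4xe^x - 2x - 5
    = \sum_{n \geq 4} (2^n + 4 - 4n) \frac{x^n}{n!},
  \]
  in which every coefficient is positive. \qed
\end{proof}

In the next three lemmas the summands have finite supports. A
\emph{gap} is a triple $g = (i,l,u)$, where $l < u$ are consecutive
points of the support of $X_i$. Its weight is
$w_g = \E[(X_i - \mu_i) 1_{X_i \geq u}] > 0$. Writing a function $f$ on
the support of $X_i$ as a constant plus a sum of steps gives the
standard covariance identity
\begin{equation}
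\label{eq:cov}
  \Cov(X_i, f(X_i)) = \sum_{\text{gaps } g \text{ of } X_i}
  w_g \big(f(u) - f(l)\big).
\end{equation}
Below, $\sum_g$ runs over the gaps of all the summands, and $i$, $l$,
$u$ are the components of $g$. For instance,
$\sum_g w_g (u - l) = \sigma^2$. Tilting does not change the gaps, and
we write $w_{g,\tau}$ for their weights under $\Pr_\tau$. Finally, let
\[
  h_i(x) = \Pr[S_i + x \leq t], \qquad F(\tau) = \Pr_\tau[S \leq t].
\]
Note that $\E[h_i(X_i)] = F(0)$. The probability $\Pr[S \leq t]$ is
multilinear in the $m$ laws, and $h_i(x)$ is its partial derivative with
respect to $\Pr[X_i = x]$.

\begin{lemma}
\label{lem:derivatives}
  If the summands have finite supports, then
  \begin{align}
    -F'(\tau) &= \sum_g w_{g,\tau}\, \Pr_\tau[t - u < S_i \leq t - l],
      \label{eq:first} \\
    F''(0) &\geq (t - \mu) F'(0)
      + \sum_g w_g (u - l) \big(h_i(u) - F(0)\big). \label{eq:second}
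  \end{align}
\end{lemma}

\begin{proof}
  Differentiate $F(\tau) = \E[e^{\tau S - \psi(\tau)} 1_{S \leq t}]$.
  First,
  \[
    F'(0) = \E[(S - \mu) 1_{S \leq t}] = \sum_i \Cov(X_i, h_i(X_i)).
  \]
  By \eqref{eq:cov}, this is \eqref{eq:first} for $\tau = 0$. The general
  case follows on replacing $\Pr$ by $\Pr_\tau$. Next,
  \begin{align*}
    F''(0) &= \E[(S - \mu)^2 1_{S \leq t}] - \sigma^2 F(0) \\
    &= (t - \mu) F'(0) + \E[(S - \mu) \min(S - t, 0)] - \sigma^2 F(0).
  \end{align*}
  The middle term equals $\sum_i \Cov(X_i, f_i(X_i))$, where
  $f_i(x) = \E[\min(S_i + x - t, 0)]$. As $x$ moves from $l$ to $u$, the
  quantity $\min(S_i + x - t, 0)$ does not decrease, and it increases by
  $u - l$ on the event $S_i + u \leq t$. Hence
  $f_i(u) - f_i(l) \geq (u - l) h_i(u)$. Now apply \eqref{eq:cov} and
  the identity $\sigma^2 = \sum_g w_g (u - l)$. \qed
\end{proof}

For a positive integer $N$, a \emph{grid law} is a product law on
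$\{0, \frac{1}{N}, \ldots, 1\}^m$. The next lemma uses the one external
result that we need. Let $\Gamma_x$ be a gamma variable with shape $x$
and scale one. Berg and Pedersen \cite{BP} proved that its median
$\nu(x)$ satisfies $0 < \nu'(x) < 1$ for all $x > 0$. Since
$\nu(1) = \log 2$, we get $\nu(x) \leq x - 1 + \log 2$ for $x \geq 1$,
that is,
\begin{equation}
\label{eq:bp}
  \Pr[\Gamma_{v + 1 - \log 2} > v] \leq \frac{1}{2}
  \qquad \text{for all } v \geq \log 2 .
\end{equation}

\begin{lemma}
\label{lem:center}
  Every grid law with $\mu = s$ satisfies $D \leq 0$.
\end{lemma}

\begin{proof}
  Here $r(s) = 0$, so the claim is that $\Pr[S \leq t] \leq 1/2$. By
  appending summands equal to zero, we may assume that
  $a(1 - s/m) \geq \log 2$. By compactness, we may also assume that
  $\Pr$ maximizes $p = \Pr[S \leq t]$ among the grid laws with
  $\mu = s$, and that $p > 0$.

  The constraints are linear in the point masses. Hence there are
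  Lagrange multipliers $\kappa, c_1, \ldots, c_m$ such that
  $h_i(x) + \kappa x \leq c_i$ at every grid point $x$, with equality on
  the support of $X_i$. Taking expectations gives
  $c_i = p + \kappa\mu_i$, so
  \begin{equation}
  \label{eq:kkt}
    h_i(x) \leq p - \kappa(x - \mu_i),
    \quad \text{with equality on the support of } X_i .
  \end{equation}
  It follows that
  $\kappa\sigma^2 = -F'(0) = \E[(\mu - S) 1_{S \leq t}] \geq ap$. In
  particular, $\kappa > 0$. Choose $i$ with $\mu_i \leq s/m$ and take
  $x = 1$ in \eqref{eq:kkt}. This gives $\kappa(1 - s/m) \leq p$, and
  therefore
  \begin{equation}
  \label{eq:variance}
    \sigma^2 \geq a(1 - s/m) \geq \log 2 .
  \end{equation}

  By \eqref{eq:kkt}, the event $t - u < S_i \leq t - l$ has probability
  $\kappa(u - l)$ for every gap. Let $\tau > 0$. On this event, the
  tilting density $e^{\tau S_i - \psi(\tau) + \psi_i(\tau)}$ of the
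  summands other than $X_i$ is at most
  $e^{\tau t - \psi(\tau)}/\rho_{i,\tau}(l)$. Using \eqref{eq:first} and
  then \eqref{eq:gap}, we obtain
  \begin{align*}
    -F'(\tau)
    &\leq \kappa\, e^{\tau t - \psi(\tau)}
      \sum_g w_{g,\tau} \frac{u - l}{\rho_{i,\tau}(l)} \\
    &\leq \kappa\, e^{\tau t - \psi(\tau)} \chi(\tau)
      \sum_g w_{g,\tau}
      \Big(\frac{1}{\rho_{i,\tau}(l)} - \frac{1}{\rho_{i,\tau}(u)}\Big)
    = \kappa\, e^{-a\tau - \Lambda(\tau)} \chi(\tau) \Lambda'(\tau).
  \end{align*}
  The last step is \eqref{eq:cov} under $\Pr_\tau$, where the covariance
  of $X_i$ and $1/\rho_{i,\tau}(X_i)$ is $\mu_i - \psi_i'(\tau)$. For
  $\tau < 0$ both inequalities are reversed, the second because the
  differences in parentheses are then negative.

  Since $\min S \leq t < \max S$, we have $F(-\infty) = 1$ and
  $F(+\infty) = 0$. With $k(\tau) = e^{-a\tau} |\chi(\tau)|$,
  integration gives
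  \begin{equation}
  \label{eq:halves}
    p \leq \kappa \int_0^\infty k\, |\Lambda'|\, e^{-\Lambda}\, d\tau,
    \qquad
    1 - p \geq \kappa \int_{-\infty}^0 k\, |\Lambda'|\, e^{-\Lambda}\, d\tau .
  \end{equation}
  These integrals equal $\int_0^\infty k(\tau_\pm(y)) e^{-y}\,dy$, where
  $\tau_-(y) < 0 < \tau_+(y)$ are the solutions of $\Lambda(\tau) = y$.
  As $0 < a \leq 1$, the function $k$ increases on $(-\infty,0)$ and
  decreases on $(0,\infty)$. By Lemma~\ref{lem:cumulant}(a), replacing
  $\Lambda$ by $\Lambda_0$ moves both solutions to the left. This can
  only increase the first integral and decrease the second, so
  \eqref{eq:halves} also holds with $\Lambda_0$ in place of $\Lambda$.

  The integrand is then proportional to
  $\exp((\sigma^2 + 1 - a)\tau - \sigma^2 e^\tau)$. The substitution
  $x = \sigma^2 e^\tau$ turns it into a gamma density. Dividing the first
  inequality by the second, we conclude that
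  \[
    p \leq \Pr[\Gamma_{\sigma^2 + 1 - a} > \sigma^2]
      \leq \Pr[\Gamma_{\sigma^2 + 1 - \log 2} > \sigma^2]
      \leq \frac{1}{2},
  \]
  by \eqref{eq:variance} and \eqref{eq:bp}. \qed
\end{proof}

We come to the maximum principle.

\begin{lemma}
\label{lem:nomax}
  Let $\Pr$ be a grid law with $\min S < s < \max S$ and $\mu \neq s$.
  Suppose that $a = 1$ or $\mu > s$. Then $\Pr$ is not a local maximum
  of $D$ among the product laws with the same supports.
\end{lemma}

\begin{proof}
  Suppose that it is. Let $\theta$ solve $\psi'(\theta) = s$, and write
  \[
    r = r(s), \qquad \Delta = s - \mu, \qquad
    A = \frac{\varphi(r)}{r}, \qquad \rho_i = \rho_{i,\theta} .
  \]
  The numbers $\theta$, $r$, $\Delta$ and $A$ are nonzero and have the
  same sign. By the implicit function theorem, $\theta$ and $r$ are
  smooth functions of the point masses near $\Pr$.

  \emph{First-order conditions.} For a gap $(i,l,u)$, move mass from $l$
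  to $u$ in the law of $X_i$. The derivative of $\Pr[S \leq t]$ is
  $h_i(u) - h_i(l)$. The derivative of
  $r^2/2 = \theta s - \psi(\theta)$ is $-(\rho_i(u) - \rho_i(l))$, since
  the change in $\theta$ contributes nothing to first order. The
  derivative of $D$ vanishes, so $h_i + A\rho_i$ takes the same value at
  $l$ and at $u$. It is therefore constant on the support of $X_i$.
  Taking expectations identifies the constant:
  \begin{equation}
  \label{eq:stationary}
    h_i(x) - F(0) = -A\big(\rho_i(x) - 1\big)
    \qquad \text{on the support of } X_i .
  \end{equation}

  \emph{The tail probability under tilting.} By \eqref{eq:cov},
  \begin{equation}
  \label{eq:delta}
    \sum_g w_g \big(\rho_i(u) - \rho_i(l)\big)
    = \sum_i \big(\psi_i'(\theta) - \mu_i\big) = \Delta .
  \end{equation}
  With \eqref{eq:first} and \eqref{eq:stationary}, this gives
  $F'(0) = -A\Delta$. For every gap we have
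  $A(\rho_i(u) - \rho_i(l)) > 0$, so \eqref{eq:gap} implies
  \[
    A (u - l) \rho_i(u)
    = A\big(\rho_i(u) - \rho_i(l)\big) \frac{u - l}{1 - e^{-\theta(u - l)}}
    \leq A\big(\rho_i(u) - \rho_i(l)\big) \chi(\theta).
  \]
  Insert \eqref{eq:stationary} into \eqref{eq:second}, and use this
  bound, \eqref{eq:delta} and $t - \mu = \Delta - a$. The result is
  \begin{equation}
  \label{eq:F2}
    F''(0) \geq A\sigma^2 - A\Delta\big(\Delta - a + \chi(\theta)\big).
  \end{equation}

  \emph{The normal term under tilting.} Let $R(\tau)$ be the signed root
  at $s$ under $\Pr_\tau$, and let $G(\tau) = \Phi(R(\tau))$. Under
  $\Pr_\tau$, the cumulant generating function of $S$ is
  $\psi(\tau + \cdot) - \psi(\tau)$. Hence
  \[
    \frac{R(\tau)^2}{2} = (\theta - \tau)s - \psi(\theta) + \psi(\tau).
  \]
  Differentiating twice at $0$ gives $rR'(0) = -\Delta$ and
  $rR''(0) = \sigma^2 - \Delta^2/r^2$. Thus
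  \begin{equation}
  \label{eq:G2}
    G''(0) = \varphi(r)\big(R''(0) - rR'(0)^2\big)
    = A\sigma^2 - A\Delta\Big(\Delta + \frac{\Delta}{r^2}\Big).
  \end{equation}

  Subtracting \eqref{eq:G2} from \eqref{eq:F2}, we find
  \[
    \frac{d^2}{d\tau^2} D(\Pr_\tau)\Big|_{\tau = 0} = F''(0) - G''(0)
    \geq A\Delta\Big(a - \chi(\theta) + \frac{s - \mu}{2I(s)}\Big).
  \]
  Here $A\Delta > 0$. If $\theta > 0$, then $\mu < s$, so $a = 1$. If
  $\theta < 0$, we use $a > \log 2 > 2/3$. In both cases the right-hand
  side is positive by Lemma~\ref{lem:cumulant}(b). This is impossible at
  a local maximum. \qed
\end{proof}

\begin{lemma}
\label{lem:limit}
  Let $\Pr$ be a product law on $[0,1]^m$ with $\Pr[S \leq t] > 0$.
  Consider a sequence of product laws on $[0,1]^m$ converging weakly to
  $\Pr$, with signed roots $r_n$.
  \begin{enumerate}
  \item[(a)] If $s < \esssup S$, then $r_n(s) \to r(s)$.
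  \item[(b)] If $s \geq \esssup S$, then $\liminf r_n(s) \geq r(s)$ and
    $D(\Pr) \leq 0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The cumulant generating functions and their derivatives converge
  locally uniformly. In case (a) we have
  $\essinf S \leq t < s < \esssup S$. So the solutions of
  $\psi'(\theta) = s$ converge, and hence so do the signed roots.

  In case (b) we have $s > \mu$, so $r_n(s) > 0$ for large $n$. The first
  claim follows because $I(s)$, being a supremum of continuous functions
  of the law, is lower semicontinuous. Moreover,
  $\theta s - \psi(\theta) = -\log \E[e^{\theta(S - s)}]$ increases to
  $-\log \Pr[S = s]$ as $\theta \to \infty$. Therefore
  $\Pr[S > t] \geq \Pr[S = s] = e^{-I(s)} \geq \Phi(-r(s))$, which is
  the second claim. \qed
\end{proof}

The lemmas can now be assembled.

\begin{proof}[of Theorem~\ref{th:main}]
  Fix $N$. Let $\mathcal{C}$ be the set of all grid laws if $a = 1$, and
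  the set of grid laws with $\mu \geq s$ if $a < 1$. Suppose that
  $\delta = \sup_{\mathcal{C}} D > 0$. Since $\mathcal{C}$ is compact,
  some maximizing sequence converges to a law $\Pr \in \mathcal{C}$. The
  probability of $S \leq t$ is continuous on $\mathcal{C}$, so
  $\Pr[S \leq t] \geq \delta$. In either case of Lemma~\ref{lem:limit}
  we get $D(\Pr) \geq \delta$. So $\Pr$ is a maximizer, and case (b) is
  excluded. Thus $\min S < s < \max S$.

  By Lemma~\ref{lem:center}, $\mu \neq s$. Hence all grid laws near
  $\Pr$ belong to $\mathcal{C}$, and $\Pr$ is a local maximum of the kind
  excluded by Lemma~\ref{lem:nomax}. This contradiction shows that
  $D \leq 0$ on $\mathcal{C}$.

  We claim that, for an arbitrary product law on $[0,1]^m$,
  \begin{equation}
  \label{eq:key}
    \Pr[S \leq s - a] \leq \Phi(r(s))
    \qquad \text{if } a = 1 \text{ or } \mu > s .
  \end{equation}
  We may assume that the left-hand side is positive. By
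  Lemma~\ref{lem:limit}(b), we may then assume that $s < \esssup S$.
  Replace each $X_i$ by $\lfloor N X_i \rfloor / N$. This does not
  decrease the left-hand side, and for large $N$ the resulting law lies
  in $\mathcal{C}$. Letting $N \to \infty$ and using
  Lemma~\ref{lem:limit}(a) proves \eqref{eq:key}.

  Taking $a = 1$ and $s \geq \mu$ in \eqref{eq:key} gives the right-hand
  inequality of \eqref{eq:main}. Applying \eqref{eq:key} to the variables
  $1 - X_i$ gives $\Pr[S \geq s + a] \leq \Phi(-\sqrt{2I(s)})$ for
  $s > \mu$. Letting $a \downarrow \log 2$ gives the left-hand inequality
  for $s > \mu$. Letting $s \downarrow \mu$ then gives
  $\Pr[S > \mu + \log 2] \leq 1/2$, which is the case $s = \mu$.

  It remains to show that the constants are optimal. Let $0 < c < 1$,
  let $S \sim B(1,p)$, and take $s = c$. As $p \to 0$, we have
  $I(s) = c \log(1/p) + O(1)$. So $\Phi(-\sqrt{2I(s)}) = p^{c + o(1)}$,
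  which eventually exceeds $p = \Pr[S > s - c]$. Next, let
  $0 < c < \lambda < \log 2$, let $S \sim B(m, 1 - \lambda/m)$, and take
  $s = \mu = m - \lambda$. Then $\Phi(-\sqrt{2I(s)}) = 1/2$, whereas
  $\Pr[S > s + c] \geq (1 - \lambda/m)^m$, which tends to
  $e^{-\lambda} > 1/2$. \qed
\end{proof}

In the following corollaries, $S$ is as in Theorem~\ref{th:main}, with
mean $\mu$ and variance $\sigma^2$.

\begin{corollary}
\label{cor:cdf}
  For every real $t$,
  \[
    \Phi(r(t - 1)) \leq \Pr[S < t] \leq \Pr[S \leq t] \leq \Phi(r(t + 1)).
  \]
  In particular, \eqref{eq:zs} holds for every sum of independent
  Bernoulli variables, whatever their success probabilities.
\end{corollary}

\begin{proof}
  Apply \eqref{eq:key} with $a = 1$ to the $X_i$ and to the $1 - X_i$.
  For Bernoulli sums, use also $\Pr[S \leq k] = \Pr[S < k + 1]$. \qed
\end{proof}

\begin{corollary}
\label{cor:quantile}
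  For $z \geq 0$, let
  $c(z) = \inf_{\theta > 0} (\psi(\theta) + z^2/2)/\theta$. Then
  \[
    \Pr[S > c(z) + \log 2] \leq \Phi(-z) \leq \Pr[S > c(z) - 1].
  \]
\end{corollary}

\begin{proof}
  We have $c(z) \geq \mu$. For $s \geq \mu$, the inequality
  $I(s) \leq z^2/2$ is equivalent to $s \leq c(z)$. Use the right-hand
  inequality of \eqref{eq:main} at $s = c(z)$, and the left-hand one with
  $s \downarrow c(z)$. \qed
\end{proof}

For $B(m,1/2)$, the last assertion of the next corollary is Tusn\'ady's
inequality, a basic tool in the strong approximation of empirical
processes \cite{BM}.

\begin{corollary}
\label{cor:tusnady}
  The inequalities \eqref{eq:bernstein} hold for all $z \geq 0$.
  Moreover, $S$ can be coupled with a standard normal variable $Z$ so
  that, almost surely,
  \[
    |S - \mu - \sigma Z| \leq 1 + \frac{Z^2}{4} .
  \]
  If each $X_i$ is symmetric about its mean, then $Z^2/4$ can be replaced
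  by $Z^2/8$.
\end{corollary}

\begin{proof}
  For real $\gamma$ and $\theta > 0$ with $\gamma\theta < 1$, put
  $v = \theta/(1 - \gamma\theta)$. Then
  \begin{equation}
  \label{eq:gamma}
    \frac{1}{\theta}
    \Big(\frac{\sigma^2\theta^2}{2(1 - \gamma\theta)} + \frac{z^2}{2}\Big)
    = \frac{\sigma^2 v}{2} + \frac{z^2}{2v} + \frac{\gamma z^2}{2},
  \end{equation}
  and the infimum of the right-hand side over $v > 0$ is
  $\sigma z + \gamma z^2/2$.

  Let $Y_i = X_i - \mu_i$. If $|Y_i| \leq \beta$ for all $i$, expanding
  the exponential and using $n! \geq 2 \cdot 3^{n-2}$ gives Bernstein's
  estimate
  $\Lambda(\theta) \leq \sigma^2\theta^2/(2(1 - \beta\theta/3))$ for
  $0 < \theta < 3/\beta$. We can take $\beta = 1$. In the other
  direction, Lemma~\ref{lem:cumulant}(a) for the variables $1 - X_i$
  gives, for $\theta > 0$,
  \[
    \Lambda(\theta) \geq \sigma^2 (e^{-\theta} - 1 + \theta)
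    \geq \frac{\sigma^2\theta^2}{2 + \theta},
  \]
  since $e^{-\theta} \geq (2 - \theta)/(2 + \theta)$. By
  \eqref{eq:gamma} with $\gamma = 1/3$ and with $\gamma = -1/2$,
  \[
    \sigma z - \frac{z^2}{4} \leq c(z) - \mu \leq \sigma z + \frac{z^2}{6}.
  \]
  Corollary~\ref{cor:quantile} now gives \eqref{eq:bernstein}.

  The two thresholds in \eqref{eq:bernstein} are continuous in $z$.
  Hence, for $z > 0$, every quantile of $S$ of order $\Phi(z)$ lies
  between them. The same holds for $-S$. If $q$ is the quantile function
  of $S$, it follows that
  $|q(\Phi(z)) - \mu - \sigma z| \leq 1 + z^2/4$ for all $z \neq 0$.
  Since $q(\Phi(Z))$ has the law of $S$, this is the required coupling.

  In the symmetric case we can take $\beta = 1/2$, which replaces $z^2/6$
  by $z^2/12$. Also $\log\cosh x \geq x^2/(2 + x)$ for $x \geq 0$,
  because the derivatives satisfy
  $1 - 2/(e^{2x} + 1) \geq 1 - 4/(2 + x)^2$. By Jensen's inequality,
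  \[
    \Lambda(\theta) \geq \sum_i \E[\log\cosh(\theta Y_i)]
    \geq \frac{\sigma^2\theta^2}{2 + \theta/2}.
  \]
  So $\gamma = -1/4$ is allowed, which replaces $z^2/4$ by $z^2/8$. \qed
\end{proof}

We end with the two statements closest to the use of \cite{GM} in
learning theory. Both now apply to real-valued losses.

\begin{corollary}
\label{cor:learning}
  If $\sigma^2 \geq 1$, then
  \[
    \Pr\big[S > \E[S]\big] \geq
    \Phi\Big(-\frac{2}{\sigma + \sqrt{\sigma^2 - 1}}\Big),
  \]
  and this exceeds $1/4$ when $\sigma^2 \geq 3$. For any variance, if the
  $X_i$ take values in $[0,1]$ and $p = \E[S]/m$, then for all
  $\epsilon \geq 0$,
  \[
    \Pr\Big[p - \frac{S}{m} > \epsilon\sqrt{p} + \frac{\log 2}{m}\Big]
    \leq \Phi(-\epsilon\sqrt{m}).
  \]
\end{corollary}

\begin{proof}
  The number $z = 2/(\sigma + \sqrt{\sigma^2 - 1})$ satisfies
  $\sigma z - z^2/4 = 1$, so the first bound follows from
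  \eqref{eq:bernstein}. For $\sigma^2 \geq 3$ we have
  $z < 0.64 < \Phi^{-1}(3/4)$. For the second bound, convexity gives
  \[
    \log \E[e^{-\theta S}] \leq mp\,(e^{-\theta} - 1)
    \leq mp\Big(-\theta + \frac{\theta^2}{2}\Big)
    \qquad \text{for } \theta > 0 .
  \]
  So the function $c$ associated with $-S$ satisfies
  $c(z) \leq -mp + z\sqrt{mp}$. Apply Corollary~\ref{cor:quantile} to
  $-S$ with $z = \epsilon\sqrt{m}$. \qed
\end{proof}

\section{Conclusion}

For sums of independent bounded variables, the optimization behind
Chernoff's bound locates every quantile to within the range of one
summand, once $e^{-I}$ is replaced by $\Phi(-\sqrt{2I})$. The two shifts
in Theorem~\ref{th:main} are optimal as universal constants. We do not
claim optimal constants for the corollaries that use only the mean or
the variance. In particular, Corollary~\ref{cor:learning} does not
recover the bound of \cite{GM} for binomials of small variance. The
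proof varies the law of one summand at a time, and we do not know
whether an analogue of the theorem holds for sampling without
replacement.

\end{document}
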